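# One Identity for the Greedy Guarantee of Kernelized Exemplar Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning requires choosing a few examples to accompany each query. KITE (Singh et al., 2025) chooses them greedily to reduce a kernel bound on the prediction error, and its main theorem is a $1-e^{-\gamma}$ approximation guarantee, where $\gamma$ is the submodularity ratio. We give a short, self-contained proof for every kernel, query, budget and positive regularizer. One identity, checked by substitution, replaces the separate uses of the Woodbury formula, the Sherman–Morrison formula and the Loewner order. The classical greedy inequality then finishes the proof. We also make two corrections. The objective must be measured from its value at the empty set, since the inequality as printed fails on every nondegenerate instance. The coherence lemma invoked in the original proof is false. Our proof does not need it, and the same identity gives a valid replacement.

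## 1 Introduction

A language model can be adapted to a task by placing solved examples in its prompt. Only a few fit, so a retriever must pick them from a larger bank. Singh et al. (2025) model this choice by kernel ridge regression and repeatedly add the example that most reduces an error bound at the query. Their Theorem 1 compares the resulting set with the best set of the same size.

Their analysis uses a separate matrix argument for each property of the objective. It then bounds the submodularity ratio by a series expansion and quotes the greedy theorem of Das and Kempe (2011). This suggests a question: *how much of this is needed for a complete proof?*

We show that one calculation suffices for all the linear algebra. To evaluate the objective after adding a set $L$ to a set $S$, we write down the solution of the relevant linear equation and check it. The resulting identity supplies every property needed.

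| Property | Singh et al. (2025) | This paper |
|---|---|---|
| Kernel form of the objective | Two operator identities | The case $S=\emptyset$ |
| The score is proportional to the marginal gain | Sherman–Morrison formula | The case $L=\{x\}$ |
| Monotonicity | Loewner order | The sign of the gain |
| Gain of a group of examples | Woodbury formula, then a truncated Neumann series | The identity itself |

Appendices A.1 and A.2 contain the whole proof of the theorem and invoke no outside result. The simplification lies in the kernel part of the argument. The closing greedy inequality is the known one, and we have not shortened it.

### 1.1 Related Work

**Greedy maximization.** The argument in Appendix A.2 is due to Nemhauser et al. (1978) for submodular functions and to Das and Kempe (2011) for a general submodularity ratio. Neagu et al. (2026) give a recent compact account. Das and Kempe also bound the ratio by a smallest eigenvalue, and our Lemma 2 uses their idea. Its first bound also follows from Theorem 1 of Elenberg et al. (2018), and Harshaw et al. (2019) have an analogous bound for Bayesian A-optimal design.

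**Variance reduction at a query.** Up to sign and scale, the objective is the posterior variance of a Gaussian process. In that language our Lemma 1 is the known batch update formula (Chevalier and Ginsbourger, 2012), and checking such a formula by substitution is a standard device. We use it once, in a form that covers all the cases above. Hübotter et al. (2025) minimize the same variance greedily to select fine-tuning data, and assume submodularity for their constant-factor guarantee. Tailor et al. (2026) derive the greedy rule by partitioned matrix inversion.

## 2 Problem Formulation

Let $\mathcal X$ be a bank of $n$ inputs in $\mathbb R^d$. Fix a query $z\in\mathbb R^d$, a budget $1\le r\le n$ and a regularizer $\beta>0$. Let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(a)=k(\cdot,a)$. Thus $h(a)=\langle\phi(a),h\rangle$ for $h\in\mathcal H$. The space may have infinite dimension.

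For $S\subseteq\mathcal X$, the design operator and the objective are

$$
V_Sh=\beta h+\sum_{x\in S}h(x)\,\phi(x),
\qquad
f_z(S)=-\langle\phi(z),V_S^{-1}\phi(z)\rangle. \tag{1}
$$

The inverse exists and is positive definite because $V_S$ is bounded, self-adjoint and at least $\beta I$. Let $S^*$ maximize $f_z$ over sets of size at most $r$. We write

$$
F(S)=f_z(S)-f_z(\emptyset),\qquad
\Delta(L\mid S)=f_z(S\cup L)-f_z(S),
$$

and abbreviate $\Delta(\{x\}\mid S)$ to $\Delta(x\mid S)$. The functions $F$ and $f_z$ have the same gains and the same maximizers.

## 3 Algorithm Analysis

We first express every gain through the kernel, and then state the guarantee.

### 3.1 Problem Reformulation

Let $K_S=(k(x,y))_{x,y\in S}$ and $\mathbf k_S(a)=(k(x,a))_{x\in S}$. The algorithm works with the conditioned kernel

$$
k_S(a,a')=k(a,a')-\mathbf k_S(a)^\top(K_S+\beta I)^{-1}\mathbf k_S(a'),
\qquad k_\emptyset=k. \tag{2}
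$$

**Lemma 1 (Gain identity).** *For disjoint $S,L\subseteq\mathcal X$, put*

$$
b=\big(k_S(x,z)\big)_{x\in L},\qquad
M=\beta I+\big(k_S(x,y)\big)_{x,y\in L}.
$$

*Then $k_S$ is positive semidefinite, $\beta f_z(S)=-k_S(z,z)$, and*

$$
\beta\,\Delta(L\mid S)=b^\top M^{-1}b\ \ge\ 0. \tag{3}
$$

In particular, $f_z$ is monotone. The following quantity, due to Das and Kempe (2011), compares the gain of a group with the gains of its members.

**Definition 1 (Submodularity ratio).** Set

$$
\gamma=\gamma_r(f_z)=\min_{S,L}\frac{\sum_{x\in L}\Delta(x\mid S)}{\Delta(L\mid S)},
$$

where $S,L\subseteq\mathcal X$ are disjoint, $|L|\le r$, and the denominator is nonzero. If $f_z$ is constant, set $\gamma=1$.

All gains are nonnegative, and a singleton with nonzero gain has ratio one. Hence $0\le\gamma\le1$, and

$$
\gamma\,\Delta(L\mid S)\le\sum_{x\in L}\Delta(x\mid S) \tag{4}
$$

for all disjoint $S,L$ with $|L|\le r$, including those with zero gain.

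### 3.2 Greedy Algorithm

**Selecting relevant examples.** The algorithm starts from $S_0=\emptyset$. It obtains $S_{i+1}$ by adding to $S_i$ any $x\notin S_i$ that maximizes

$$
\frac{k_{S_i}(z,x)^2}{\beta+k_{S_i}(x,x)}, \tag{5}
$$

and it returns $\hat S=S_r$. By (3), this score equals $\beta\,\Delta(x\mid S_i)$.

**Theorem 1 (Greedy guarantee).** *For every kernel, bank, query, budget and $\beta>0$,*

$$
F(\hat S)\ge\big(1-e^{-\gamma_r(f_z)}\big)\,F(S^*).
$$

*Equivalently, $f_z(\hat S)\ge(1-e^{-\gamma})f_z(S^*)+e^{-\gamma}f_z(\emptyset)$.*

This is Theorem 1 of Singh et al., with the same hypotheses and factor, and with the objective normalized to vanish at $\emptyset$ as in the result they cite. Their printed statement omits the term $e^{-\gamma}f_z(\emptyset)$ and cannot hold in that form. Whenever $k(z,z)>0$, the function $f_z$ is strictly negative, so

$$
f_z(\hat S)\le f_z(S^*)<(1-e^{-\gamma})f_z(S^*).
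$$

**Bounding the ratio.** Theorem 1 needs no estimate of $\gamma$, but (3) also provides one. Let $\kappa=\max_{x\in\mathcal X}k(x,x)$, and define the coherence

$$
\mu=\max_{S\subseteq\mathcal X}\ \max_{\substack{x,y\in\mathcal X\setminus S\\ x\ne y}}
\frac{|k_S(x,y)|}{\sqrt{\beta+k_S(x,x)}\,\sqrt{\beta+k_S(y,y)}},
$$

with $\mu=0$ if $n=1$. Since $k_S$ is positive semidefinite, $\mu<1$.

**Lemma 2 (Submodularity ratio of $f_z$).**

$$
\gamma_r(f_z)\ge\max\Big\{\frac{\beta}{\beta+\kappa},\ 1-(r-1)\mu\Big\}.
$$

Lemma 1 of Singh et al. asserts the bound $1/(1+(r-1)\mu)$ instead. (We read the nested radical in their statement as the product of two radicals, as in their derivation.) Their proof treats a truncated series as exact, and Section 4 gives a counterexample.

**Combining relevance and diversity.** The full KITE rule adds $\lambda\log(\beta+k_{S_i}(x,x))$ to (5), where $\lambda\ge0$. Singh et al. remark that a similar guarantee holds for this rule. Its precise form uses

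$$
G(S)=\beta F(S)+\lambda\log\det(I+K_S/\beta).
$$

**Corollary 1.** *The set $\hat S$ chosen by the full rule satisfies*

$$
G(\hat S)\ge\big(1-e^{-\gamma_r(f_z)}\big)\max_{|S|\le r}G(S).
$$

## 4 Examples

Both examples use the linear kernel on $\mathbb R^2$, the query $z=(1,0)$ and the budget $r=2$.

**The earlier coherence bound fails.** Take $\beta=1$ and the four points $p_\pm=(2,\pm8)$ and $q_\pm=(\pm\frac12,0)$. The scores (5) are as follows.

| Current set $S$ | $V_S$ | Score of an unused $q$ | Score of $p_\pm$ |
|---|---|---|---|
| $\emptyset$ | $I$ | $1/5$ | $4/69$ |
| $\{q_+\}$ or $\{q_-\}$ | $\operatorname{diag}(5/4,1)$ | $2/15$ | $64/1705$ |

Greedy therefore returns $\{q_+,q_-\}$, with $F=1/3$. The set $\{p_+,p_-\}$ has design matrix $\operatorname{diag}(9,129)$ and $F=8/9$. Hence

$$
\gamma\le\frac{2\cdot4/69}{8/9}=\frac3{23}<\frac12,
\qquad
\frac{F(\hat S)}{F(S^*)}\le\frac38<1-e^{-1/2}.
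$$

Since $1/(1+\mu)>1/2$, this refutes the earlier lemma. It also refutes the guarantee obtained by substituting that lemma into Theorem 1.

**Lemma 2 is sharp for $r=2$.** Take any $\beta>0$ and the bank $\{(a,c),(a,-c)\}$, where $0<a\le c$. Here $\kappa=a^2+c^2$ and $\mu=(c^2-a^2)/(\beta+\kappa)$. Each singleton has $\beta F=a^2/(\beta+\kappa)$, and the pair has $\beta F=2a^2/(\beta+2a^2)$. Thus

$$
\gamma=\frac{\beta+2a^2}{\beta+\kappa}=1-\mu,
$$

which tends to $\beta/(\beta+\kappa)$ as $a\to0$ with $\kappa$ fixed.

## 5 Conclusion

The normalized greedy guarantee for KITE follows from one substitution and the classical greedy inequality. The same substitution gives a correct bound on the submodularity ratio.

## Limitations

We do not simplify the Das–Kempe theorem for abstract set functions. For a reader who takes Lemma 1 as known, the remaining proof is the standard one.

Theorem 1 concerns the reduction of a surrogate error bound. It gives no multiplicative bound on the error that remains, a question that Mussmann (2026) studies for Bayesian linear regression. It also makes no claim about the accuracy of a language model.

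## A Theoretical Proofs and Results

Theorem 1 depends only on the first two subsections.

### A.1 Proof of Lemma 1

Define the positive semidefinite kernel $c_S(a,a')=\beta\langle\phi(a),V_S^{-1}\phi(a')\rangle$. Thus $c_S(\cdot,a)$ is the unique solution $h$ of $V_Sh=\beta\phi(a)$. For now, form $b$ and $M$ with $c_S$ in place of $k_S$. Then $M$ is positive definite, and we may set

$$
t=M^{-1}b,\qquad h=c_S(\cdot,z)-\sum_{x\in L}t_x\,c_S(\cdot,x).
$$

The equation $Mt=b$ says exactly that $h(x)=\beta t_x$ for each $x\in L$. Therefore

$$
V_{S\cup L}\,h
=\underbrace{\beta\phi(z)-\sum_{x\in L}\beta t_x\,\phi(x)}_{V_Sh}
+\sum_{x\in L}h(x)\,\phi(x)
=\beta\phi(z),
$$

so $h=c_{S\cup L}(\cdot,z)$.

When $S=\emptyset$ we have $c_S=k$, and the definition of $h$ is formula (2) for $k_L(\cdot,z)$. As $L$ and $z$ are arbitrary, $c_L=k_L$ for every set $L$. This proves the first two claims.

For general $S$, evaluating $h$ at $z$ gives $k_{S\cup L}(z,z)=k_S(z,z)-b^\top M^{-1}b$, which is (3). $\square$

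### A.2 Proof of Theorem 1

Let $D_i=F(S^*)-F(S_i)$, which is nonnegative for $i\le r$. For $i<r$, put $L=S^*\setminus S_i$. Monotonicity, inequality (4) and the greedy choice give, in that order,

$$
\gamma D_i\ \le\ \gamma\,\Delta(L\mid S_i)\ \le\ \sum_{x\in L}\Delta(x\mid S_i)\ \le\ r\,(D_i-D_{i+1}).
$$

Thus $D_{i+1}\le(1-\gamma/r)D_i\le e^{-\gamma/r}D_i$, and so $D_r\le e^{-\gamma}D_0=e^{-\gamma}F(S^*)$. $\square$

### A.3 Proof of Lemma 2

Fix $S,L$ as in Definition 1. Take $b,M$ from Lemma 1, and put

$$
t=M^{-1}b,\qquad J=b^\top t=t^\top Mt>0,\qquad Q=\sum_{x\in L}M_{xx}t_x^2.
$$

Since $k_S$ is positive semidefinite and $M_{xx}\le\beta+\kappa$ by (2),

$$
J\ge\beta\|t\|^2\ge\frac{\beta}{\beta+\kappa}\,Q.
$$

For $x\ne y$, the definition of $\mu$ gives $|M_{xy}t_xt_y|\le\frac\mu2(M_{xx}t_x^2+M_{yy}t_y^2)$. Summing over ordered pairs yields $J\ge(1-(r-1)\mu)Q$.

Hence $J\ge\theta Q$, where $\theta>0$ is the maximum in the lemma. By Cauchy–Schwarz,

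$$
\theta J^2\le\theta Q\sum_{x\in L}\frac{b_x^2}{M_{xx}}\le J\sum_{x\in L}\frac{b_x^2}{M_{xx}}.
$$

Dividing by $\beta J$ and using (3) gives $\theta\,\Delta(L\mid S)\le\sum_{x\in L}\Delta(x\mid S)$. $\square$

### A.4 Proof of Corollary 1

Let $g(S)=\log\det(I+K_S/\beta)$, with $g(\emptyset)=0$. We recall the standard proof that $g$ is monotone and submodular. Eliminating the last row of $I+K_{S\cup\{x\}}/\beta$ against the other rows gives

$$
g(S\cup\{x\})-g(S)=\log\big(1+k_S(x,x)/\beta\big)\ge0.
$$

By Lemma 1 with query $x$, this increment does not increase as $S$ grows. Adding the members of $L$ one at a time shows that the gains of $g$ satisfy (4) with constant $1$, and therefore with constant $\gamma$.

It follows that $G=\beta F+\lambda g$ is monotone, vanishes at $\emptyset$, and has gains satisfying (4). Its marginal gain is the full KITE score minus the constant $\lambda\log\beta$, so the full rule is greedy for $G$. These are the only properties used in Appendix A.2, which now applies with $G$ and its maximizer in place of $F$ and $S^*$. $\square$
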